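\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}

\title{Brauer Shifts of a Single Eigenvalue Connect\\ Isospectral Monic Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bini and Meini extended Brauer's theorem by defining left and right shifts of an eigenvalue of a matrix polynomial. We ask what is obtained by shifting the \emph{same} eigenvalue repeatedly, on alternate sides, along a prescribed itinerary that avoids the other eigenvalues. For a simple eigenvalue of a monic $n\times n$ polynomial of degree $d$, over $\mathbb R$ or $\mathbb C$, we prove that $4nd-3$ shifts reach every monic polynomial with the appropriate elementary divisors. Over $\mathbb C$, if $n\ge2$, all eigenvalues are simple, and the odd and even points of the itinerary are disjoint, a generic pair needs exactly $nd$ shifts for $d$ even. For $d$ odd it needs between $n(d+1)-2\sqrt{nd}-1$ and $n(d+1)$. As an application, equivalent real or complex polynomial matrices of degree at most $d$ are connected by elementary operations during which the degree never exceeds $d+1$. This bound is sharp.
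\end{abstract}

\section{Introduction}
Brauer's theorem \cite{brauer} says that adding $uv^T$ to a matrix, where $u$ is an eigenvector, moves the corresponding eigenvalue by $v^Tu$ and fixes the others. Bini and Meini \cite{bm} gave it a functional form, which for polynomials reads as follows.

\begin{thm}\label{th:bm}
Let $A(z)$ be an $n\times n$ matrix polynomial and let $\mu=\lambda-v^Tu$. The right shift and the left shift
\[
A(z)\Bigl(I+\frac{uv^T}{z-\lambda}\Bigr),\quad A(\lambda)u=0,
\qquad\quad
\Bigl(I+\frac{uv^T}{z-\lambda}\Bigr)A(z),\quad v^TA(\lambda)=0,
\]
are matrix polynomials with the same leading term as $A(z)$ and with determinant $\frac{z-\mu}{z-\lambda}\det A(z)$.
\end{thm}

As in Brauer's statement, we allow $v^Tu=0$. Shifts are used on Markov chains, where one eigenvalue is known in advance \cite{blm}. Their effect on the Jordan structure of a matrix is studied in \cite{cl}.

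The double shift of \cite{bm} acts on two different eigenvalues. Suppose instead that we move $\mu_0$ to $\mu_1$ from the left, then $\mu_1$ to $\mu_2$ from the right, and so on. One may think of a single eigenvalue bouncing between $1$ and $0$. Which polynomials arise?

The elementary divisors of the eigenvalues that stay at rest cannot change. Since no factor has a zero or a pole at those eigenvalues, one might expect further invariants. We prove that there are none: for monic polynomials of degree $d$, and any itinerary $\mu_0,\mu_1,\ldots$ that avoids the resting eigenvalues, $4nd-3$ shifts reach everything (Theorem~\ref{th:main}). If a set of $\ell$ eigenvalues travels, $4\lceil nd/\ell\rceil-3$ steps suffice.

The order $nd$ is optimal for $n\ge2$. Over $\mathbb C$, with simple eigenvalues and an itinerary whose odd and even points are disjoint, we find the generic number of shifts exactly for even $d$: it is $nd$, as a count of parameters suggests. For odd $d$ and $n\ge4d+2$ that count is wrong, and the number is $n(d+1)-O(\sqrt{nd})$.

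Placing the travelling eigenvalues at infinity gives a result on the Smith form. Two equivalent real or complex polynomial matrices of rank $n$ and degree at most $d$ are connected by elementary operations within degree $d$, provided that the degrees of their invariant factors have sum less than $nd$. Degree $d+1$ always suffices (Theorem~\ref{th:elem}).

The closest earlier work concerns isospectral families. They have been described through standard triples, filters and structure preserving transformations \cite{lp,filters,gtw}, and their Poisson geometry is studied in \cite{shapiro}. Low-rank structure preserving transformations are used in \cite{tgm} to deflate quadratics. The theory of \cite{bgkr} splits $A(z)^{-1}B(z)$ into factors of degree one, but these generally have poles at all the eigenvalues of $A(z)$. To our knowledge, generation from one eigenvalue, the counts, and the degree bound are new.

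Our main tool is borrowed from the theory of vector bundles, where the sequences of lattices used below are called Hecke modifications (see \cite{boozer}). The guiding idea, that modifications at a single point suffice, is that of the uniformization theorem \cite{ds}. Here we must also bound the number of steps and keep a polynomial of degree $d$ at \emph{every} step. No result on uniformization is needed in the proofs.

Section~\ref{sec:chains} translates repeated shifts into lattices. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:count} counts the shifts. Section~\ref{sec:appl} treats multiple eigenvalues, nonmonic polynomials and elementary operations.

\section{Repeated shifts}\label{sec:chains}
Throughout, $\F$ is $\mathbb R$ or $\mathbb C$ and all coefficients lie in $\F$. Zeros and poles are taken in $\mathbb C$, and closures are Euclidean. For a nonzero $g\in\F[z]$, let $\cO_g$ be the principal ideal domain of rational functions with no pole at a zero of $g$.

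\subsection{Shifting one eigenvalue or a set of eigenvalues}
The resting part of the spectrum is described by monic polynomials $s_1,\ldots,s_n$ with $s_{i+1}\mid s_i$. Put
\[
D=\diag(s_1,\ldots,s_n),\qquad p=\det D,\qquad N=\deg p,\qquad \ell=nd-N,
\]
and assume $\ell\ge1$. A \emph{packet} is a monic polynomial $f$ of degree $\ell$, coprime to $p$, with all its zeros in $\F$. Let $\cI(f)$ be the set of monic $n\times n$ polynomials $A$ of degree $d$ such that
\[
\det A=fp,\qquad A=EDF\quad\text{for some }E,F\in GL_n(\cO_p).
\]
The second condition prescribes the elementary divisors at the zeros of $p$.

We say that $A\in\cI(f)$ and $B\in\cI(g)$ differ by a \emph{right move} if $A^{-1}B$ has no pole at a zero of $p$. They differ by a \emph{left move} if the same holds for $BA^{-1}$. The quotient has determinant $g/f$, so it then belongs to $GL_n(\cO_p)$. Hence moves are reversible, and two consecutive moves on the same side merge into one.

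\begin{thm}\label{th:moves}
For any packets $f,g$, every $A\in\cI(f)$ admits a left move and a right move into $\cI(g)$. If $f=z-\lambda$ and $g=z-\mu$, these moves are exactly the left and right shifts of $\lambda$ to $\mu$.
\end{thm}
\begin{proof}
For existence, shift the zeros of $f$ to those of $g$ one at a time, always on the same side. Now let $\ell=1$ and let $R=A^{-1}B$ come from a right move. Then $R(\infty)=I$, and the only possible pole of $R$ is a simple pole at $\lambda$. The range of the residue lies in the line $\ker A(\lambda)=\F u$. Thus $R=I+uv^T/(z-\lambda)$, and the determinant gives $v^Tu=\lambda-\mu$. Left moves are treated by transposition.
\end{proof}

Fix an \emph{itinerary}, that is, packets $f_0,\ldots,f_m$, with repetitions allowed. A \emph{chain} is a sequence of polynomials $A_j\in\cI(f_j)$, $0\le j\le m$, in which $A_{j-1}$ and $A_j$ differ by a left move for odd $j$ and by a right move for even $j$. We write $\cC_m(A)$ for the set of endpoints of the chains with $A_0=A$.

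\subsection{Formulation in terms of lattices}
Fix $A\in\cI(f_0)$, and put $\omega=f_0\cdots f_m$ and $\cO=\cO_\omega$. Let $\cG$ be the group of rational matrices $R$ with $R(\infty)=I$ such that $R$ and $R^{-1}$ have poles only at zeros of $\omega$.

A \emph{lattice} is a module $X\cO^n$ with $X\in GL_n(\F(z))$. The \emph{index} of an inclusion $M\subset\Lambda$ of lattices is the characteristic polynomial of multiplication by $z$ on $\Lambda/M$. The index of $XY\cO^n\subset X\cO^n$ is $\det Y$, up to a unit of $\cO$. A lattice is \emph{normal} if it equals $R\cO^n$ for some $R\in\cG$. This $R$ is unique, because an element of $\cG\cap GL_n(\cO)$ has no poles.

Lattices between $\omega\cO^n$ and $\omega^{-1}\cO^n$ correspond to the $z$-invariant subspaces of
\[
H=\omega^{-1}\cO^n/\omega\cO^n,\qquad \dim H=2n\deg\omega.
\]

\begin{thm}\label{th:normal}
Among such lattices of dimension $n\deg\omega$ in $H$, normality is a Zariski open condition. On the normal ones, the coefficients of the polynomial $\omega R$ are regular functions.
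\end{thm}
\begin{proof}
The space $S=\{x/\omega: x\in\F[z]^n,\ \deg x<\deg\omega\}$ embeds in $H$ with dimension $n\deg\omega$. We show that $\Lambda$ is normal if and only if $\Lambda\cap S=0$.

If $\Lambda=R\cO^n$ with $R\in\cG$ and $x\in\Lambda\cap S$, then $R^{-1}x$ has no poles and vanishes at infinity. So $x=0$.

Conversely, if $\Lambda\cap S=0$, then $\omega^{-1}\cO^n=\Lambda\oplus S$. Let the $i$th column of $R$ be the projection of $e_i$ on $\Lambda$ along $S$; it depends regularly on $\Lambda$. Then $R(\infty)=I$, and $R$ has poles only at zeros of $\omega$. Write $\Lambda=X\cO^n$ and $R=XY$, with $Y$ over $\cO$. Let $\nu$ denote the sum of the orders of a rational function at the zeros of $\omega$. The dimension hypothesis gives $\nu(\det X)=0$, so $\nu(\det R)=\nu(\det Y)\ge0$. Since $\det R(\infty)=1$, the number of zeros of $\det R$ elsewhere is $-\nu(\det R)$. Both numbers therefore vanish, and so $Y\in GL_n(\cO)$ and $R\in\cG$.
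\end{proof}

A \emph{zigzag} is a sequence of lattices
\[
\cO^n=\Lambda_0\subset\Lambda_1\supset\Lambda_2\subset\cdots\ \Lambda_m
\]
whose $j$th inclusion has index $f_j$. We order the zeros of each $f_j$ once and for all. A zigzag includes a subdivision of each inclusion into $\ell$ steps, whose indices are the linear factors of $f_j$ in that order.

All the $\Lambda_j$ and $A\Lambda_j$ lie between $f_0f_2f_4\cdots\cO^n$ and $(f_1f_3\cdots)^{-1}\cO^n$, so they are subspaces of $H$. A descent of index $z-\mu$ from $\Lambda$ is the choice of a hyperplane in $\Lambda/(z-\mu)\Lambda$. An ascent is the choice of a line in $(z-\mu)^{-1}\Lambda/\Lambda$. These spaces form vector bundles of rank $n$ over the space of the previous choices. The set $Z$ of zigzags is thus a tower of $m\ell$ projective bundles. It is a smooth connected variety with
\begin{equation}\label{eq:dim}
\dim Z=m\ell(n-1).
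\end{equation}
In particular, over either field, every nonempty Zariski open subset of $Z$ is dense.

Call an even position $j$ \emph{good} if $\Lambda_j$ is normal, and an odd position $j$ good if $A\Lambda_j$ is normal. Since all packets have the same degree, these lattices have dimension $n\deg\omega$ in $H$. By Theorem~\ref{th:normal}, goodness is a Zariski open condition on $Z$.

Suppose that positions $j-1$ and $j$ are good. Write the normal lattice at the even one as $R_j\cO^n$, and that at the odd one as $L_j\cO^n$, with $R_j,L_j\in\cG$. Set
\begin{equation}\label{eq:Aj}
A_j=L_j^{-1}AR_j,\qquad L_0=R_0=I.
\end{equation}

\begin{thm}\label{th:zig}
The chains starting at $A$ are exactly the sequences \eqref{eq:Aj} given by zigzags with all positions good. The set $\cC_m(A)$ is semialgebraic. Its closure contains $A_m$ for every zigzag whose last two positions are good.
\end{thm}
\begin{proof}
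The inclusion $AR_j\cO^n\subset L_j\cO^n$ has index $f_j$. So $A_j$ has no pole at a zero of $\omega$, and it has none elsewhere. Also $z^{-d}A_j\to I$ at infinity, $\det A_j=f_jp$, and $L_j,R_j\in GL_n(\cO_p)$. Hence $A_j\in\cI(f_j)$. If all positions are good, then $R_j=R_{j-1}$ for odd $j$ and $L_j=L_{j-1}$ for even $j$, so we have a chain.

Conversely, the quotients that define the moves of a chain belong to $\cG$. Multiplying them gives a representation \eqref{eq:Aj}. Take $\Lambda_j=R_j\cO^n$ for even $j$ and $\Lambda_j=A^{-1}L_j\cO^n$ for odd $j$, and subdivide by triangularizing the action of $z$ on each quotient. All positions of this zigzag are good.

The zigzags with all positions good form a Zariski open set $Z^\circ$. It is nonempty by Theorem~\ref{th:moves}, and hence dense. The map to $A_m$ is regular on the larger open set where the last two positions are good, and it sends $Z^\circ$ onto $\cC_m(A)$. The remaining claims follow.
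\end{proof}

\section{Shifts and isospectral polynomials}\label{sec:main}
Theorem~\ref{th:zig} lets us ignore the intermediate polynomials, at the price of taking a closure. What remains is an interpolation problem.

\begin{thm}\label{th:crit}
Let $B\in\cI(f_m)$, and let $R\in\cG$ be such that $ARB^{-1}$ has no pole at a zero of $p$. Put $M=R\cO^n$ if $m$ is odd and $M=RB^{-1}\cO^n$ if $m$ is even. Assume that $M$ is reached from $\cO^n$ by one ascent and one descent, in either order, with respective indices
\[
\prod_{0<j<m,\ j\ \mathrm{odd}}f_j\qquad\text{and}\qquad\prod_{0<j<m,\ j\ \mathrm{even}}f_j .
\]
Then $B\in\overline{\cC_m(A)}$.
\end{thm}
\begin{proof}
Subdivide the ascent and the descent into steps of linear index. Two consecutive steps can always be interchanged by changing the lattice between them. For steps in the same direction, triangularize the two-dimensional quotient in the other order. For $\Lambda\supset\Lambda'\subset\Lambda''$ with $\Lambda\ne\Lambda''$, we have $\Lambda'=\Lambda\cap\Lambda''$, and we replace it by $\Lambda+\Lambda''$. For the opposite inclusions, replace the sum by the intersection. If $\Lambda=\Lambda''$, the two indices agree and any lattice of that index on the other side will do.

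After reordering we have the beginning of a zigzag, with $\Lambda_{m-1}=M$. The inclusion $R\cO^n\subset RB^{-1}\cO^n$ has index $f_m$; let $\Lambda_m$ be its member different from $M$. The matrix $L=ARB^{-1}$ has poles only at zeros of $\omega$, and $L(\infty)=I$, $\det L=f_0\det R/f_m$. So $L\in\cG$. The last two positions are therefore good, and $A_m=L^{-1}AR=B$.
\end{proof}

The next proof starts from a generic change of basis, a device used in \cite{kks} to compute Smith forms.

\begin{thm}\label{th:dense}
Let $m=2\lceil nd/\ell\rceil-1$. For every itinerary and every $A\in\cI(f_0)$, the set $\cC_m(A)$ is dense in $\cI(f_m)$.
\end{thm}
\begin{proof}
Write $m=2k+1$, so that $k\ell\ge N$. Let $B\in\cI(f_m)$, and write $A=E_ADF_A$ and $B=E_BDF_B$ over $\cO_p$. A constant similarity $A\mapsto CAC^{-1}$ preserves chains and replaces $F_A^{-1}$ by $CF_A^{-1}$. Applying the same generic $C$ to $A$ and $B$, we may assume that the leading principal minors of $F_A^{-1}$ and $F_B^{-1}$ are nonzero at the zeros of $p$. Then
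\[
F_A^{-1}=T_AU_A,\qquad F_B^{-1}=T_BU_B
\]
in $GL_n(\cO_p)$, with $T_A,T_B$ unit lower triangular and $U_A,U_B$ upper triangular. Since $s_j\mid s_i$ for $i\le j$, the matrices $DU_A^{-1}D^{-1}$ and $DU_BD^{-1}$ have entries in $\cO_p$. Moreover,
\begin{equation}\label{eq:ARB}
ARB^{-1}=E_A(DU_A^{-1}D^{-1})(DXD^{-1})(DU_BD^{-1})E_B^{-1},
\quad X=T_A^{-1}RT_B.
\end{equation}

Choose monic factorizations
\[
f_1f_3\cdots f_{2k-1}=g_1\cdots g_n,\qquad f_2f_4\cdots f_{2k}=a_1\cdots a_n,
\]
with $\deg g_j=\deg a_j\ge\deg s_j$. This is possible because packets split over $\F$ and $k\ell\ge N$. Let $G=\diag(g_1,\ldots,g_n)$ and $R=PG^{-1}$, where $P$ is a lower triangular polynomial matrix with $P_{jj}=a_j$ and $\deg P_{ij}<\deg s_j$ for $i>j$. Every such $R$ lies in $\cG$, and $X$ is lower triangular.

For $i>j$, the entry $X_{ij}$ is $P_{ij}/g_j$ plus an $\cO_p$-linear combination of entries of $R$ closer to the diagonal. Now $g_j$ is a unit of $\cO_p$, and $\cO_p/s_j\cO_p\cong\F[z]/(s_j)$. By induction on $i-j$ we can thus choose $P_{ij}$ so that $s_j$ divides $X_{ij}$. Then $DXD^{-1}$ has entries in $\cO_p$, and by \eqref{eq:ARB} so does $ARB^{-1}$.

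Finally, the inclusions $\cO^n\supset P\cO^n\subset R\cO^n$ have indices $\det P$ and $\det G$. Theorem~\ref{th:crit} applies.
\end{proof}

We remove the closure by working from both ends, as in the usual proof that two dense open subsets of an algebraic group have product the whole group.

\begin{thm}\label{th:main}
Let $m\ge4\lceil nd/\ell\rceil-3$. For every itinerary, any $A\in\cI(f_0)$ is joined to any $B\in\cI(f_m)$ by a chain.

In particular, let $\ell=1$ and $m\ge4nd-3$, and let $\mu_0,\ldots,\mu_m\in\F$ avoid the zeros of $p$. Then any $A\in\cI(z-\mu_0)$ is transformed into any $B\in\cI(z-\mu_m)$ by $m$ alternating shifts, the $j$th of which moves $\mu_{j-1}$ to $\mu_j$.
\end{thm}
\begin{proof}
Put $h=2\lceil nd/\ell\rceil-1$. After making arbitrary moves backwards from $B$, we may assume $m=2h-1$. Let $\cC$ be the set of endpoints of chains from $A$ with itinerary $f_0,\ldots,f_h$. Let $\cC'$ be the corresponding set for $B$ and the itinerary $f_m,f_{m-1},\ldots,f_h,f_h$, which also has $h$ moves. Both sets are nonempty and semialgebraic, and by Theorem~\ref{th:dense} they have the same closure.

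A nonempty semialgebraic set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$ \cite[Proposition 2.8.13]{bcr}. If $\cC$ and $\cC'$ were disjoint, each would have smaller dimension than the other. So there are chains from $A$ and from $B$ with a common endpoint. Both end with a left move, since $h$ is odd. Reverse the second chain and merge these two moves. The result is a chain from $A$ to $B$ with itinerary $f_0,\ldots,f_m$. The last claim follows from Theorem~\ref{th:moves}.
\end{proof}

\section{The number of shifts}\label{sec:count}
In this section $\F=\mathbb C$, $n\ge2$, $\ell=1$, and $p$ has distinct zeros $\lambda_1,\ldots,\lambda_N$, where $N=nd-1$. We write $f_j=z-\mu_j$.

A monic polynomial with $nd$ given distinct eigenvalues is determined by its right eigenvectors. If $J$ is the diagonal matrix of the eigenvalues, the columns of an $n\times nd$ matrix $X$ occur as eigenvectors exactly when $\operatorname{col}(XJ^i)_{i=0}^{d-1}$ is nonsingular \cite[Chapters 1, 2]{glr}. Thus $\cI(f_j)$ is isomorphic to a nonempty Zariski open subset of $(\mathbb P^{n-1})^{nd}$. Let $x_i$ and $y_i$ denote eigenvectors at $\lambda_i$ of $A$ and $B$, respectively.

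\begin{thm}\label{th:lower}
If $\cC_m(A)$ is dense in $\cI(f_m)$ for some $A$ and some itinerary, then $m\ge nd$. If $d$ is odd, then also $m>n(d+1)-2\sqrt{nd}-1$.
\end{thm}
\begin{proof}
By \eqref{eq:dim} and Theorem~\ref{th:zig}, $m(n-1)\ge nd(n-1)$.

Let $d=2q-1$. The number of right shifts is $k=\lfloor m/2\rfloor$. Put $t=nq-k$. The first bound gives $t\le(n+1)/2\le n$, and we may assume $t\ge1$. For an endpoint $B=L^{-1}AR$ we can take $y_i=R(\lambda_i)^{-1}x_i$. The matrix $R^{-1}$ is a product of $k$ factors $I-uv^T/(z-\mu_j)$. Hence
\[
R^{-1}=I+C(zI-T)^{-1}K,
\]
where $T$ is $k\times k$ and has no $\lambda_i$ as an eigenvalue. We bound the dimension of the set of tuples $(y_1,\ldots,y_N)\in\mathbb C^{nN}$ produced by all such triples $(C,T,K)$. The triples form an irreducible variety, so we may restrict them to a nonempty Zariski open subset. Since $n(q-1)\le k$, we may therefore assume that the rows of $C,CT,\ldots,CT^{q-2}$ are independent.

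The row polynomials $\alpha=\sum_{j<q}\alpha_jz^j$ with $\sum_j\alpha_jCT^j=0$ form a space of dimension at least $nq-k=t$. Choose a subspace of dimension $t$. Evaluation at $\lambda_i$ is injective on it. Indeed, $\alpha=(z-\lambda_i)\gamma$ gives $(\sum_{j<q-1}\gamma_jCT^j)(T-\lambda_iI)=0$, and hence $\gamma=0$. Furthermore,
\[
\beta=\alpha R^{-1}=\alpha+\sum_{j<q}\alpha_jC(z^jI-T^j)(zI-T)^{-1}K
\]
is a polynomial with $\deg(\beta-\alpha)\le q-2$. The pairs $(\alpha,\beta)$ thus form a $t$-dimensional subspace of a fixed space of dimension $nq+n(q-1)=nd$.

Given this subspace, the equations $\alpha(\lambda_i)y_i=\beta(\lambda_i)x_i$ impose $t$ independent affine conditions on each $y_i$. So the tuples lie in a set of dimension at most
\[
t(nd-t)+N(n-t)=nN-t(t-1).
\]
Density requires dimension at least $(n-1)N$. Hence $t(t-1)\le nd-1$, which gives $2t-1<2\sqrt{nd}$. The claim follows from $m\ge2k=n(d+1)-2t$.
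\end{proof}

\begin{thm}\label{th:upper}
Let $m=2n\lceil d/2\rceil$, and assume $\mu_i\ne\mu_j$ whenever $i-j$ is odd. Then all the pairs $(A,B)$ in a nonempty Zariski open subset of $\cI(f_0)\times\cI(f_m)$ are joined by a chain.
\end{thm}
\begin{proof}
Put $q=\lceil d/2\rceil$, $g=f_1f_3\cdots f_{m-1}$ and $a=f_2f_4\cdots f_m$. The polynomials $g$ and $a$ are coprime and have degree $nq$. Put $\lambda_0=\mu_m$, and let $y_0$ span $\ker B(\lambda_0)$. We look for monic matrix polynomials $P,Q$ of degree $q$ with
\begin{equation}\label{eq:PQ}
\begin{gathered}
\det P=a,\qquad\det Q=g,\qquad P(\lambda_0)y_0=0,\\
P(\lambda_i)y_i\in\mathbb C\,Q(\lambda_i)x_i,\qquad 1\le i\le N.
\end{gathered}
\end{equation}
Suppose they exist. Then $R=Q^{-1}P\in\cG$. The residue of $B^{-1}$ at $\lambda_i$ has range $\mathbb Cy_i$, so $ARB^{-1}$ has no pole at a zero of $p$, and $PB^{-1}$ has entries in $\cO$. The inclusions $\cO^n\subset Q^{-1}\cO^n\supset RB^{-1}\cO^n$ have indices $g$ and $a/f_m$. Theorem~\ref{th:crit} gives $B\in\overline{\cC_m(A)}$.

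The pairs joined by a chain form a constructible subset of an irreducible variety. It therefore suffices to solve \eqref{eq:PQ} for all pairs near one particular pair.

Divide $\{0,\ldots,N\}$ into $n$ classes of size $d$, and let $c(i)\in\{1,\ldots,n\}$ be the class of $i$. Take diagonal $A^0,B^0$ with $x_i=y_i=e_{c(i)}$, the travelling eigenvalue lying in position $c(0)$. For this pair, \eqref{eq:PQ} has a diagonal solution $(P^0,Q^0)$. Indeed, distribute the zeros of $a$ and of $g$ evenly along the diagonals, with $\lambda_0$ in position $c(0)$ of $P^0$.

Near these data consider the following holomorphic equations in the $2qn^2$ free coefficients of $P$ and $Q$.
\begin{enumerate}
\item For $1\le i\le N$, $s=c(i)$ and $r\ne s$,
\[
\frac{(P(\lambda_i)y_i)_r}{(P(\lambda_i)y_i)_s}=\frac{(Q(\lambda_i)x_i)_r}{(Q(\lambda_i)x_i)_s}.
\]
\item $P(\lambda_0)y_0=0$, $\det Q=g$, and $\det P-a$ is constant.
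\item Only for odd $d$: if $r\ne s$, the coefficient of $z^{q-1}$ in $P_{rs}-Q_{rs}$ is zero.
\end{enumerate}
The groups contain $N(n-1)$, $n+2nq-1$ and $(2q-d)n(n-1)$ equations, for a total of $2qn^2$. They imply \eqref{eq:PQ}, since $\det P$ and $a$ both vanish at $\lambda_0$.

We claim that $(P^0,Q^0)$ is an isolated solution for $(A^0,B^0)$. In a nearby solution, $P_{ss}$ and $Q_{ss}$ are still coprime. For $r\ne s$, the polynomial $P_{rs}Q_{ss}-Q_{rs}P_{ss}$ has degree at most $d-1$; for odd $d$ this uses the third group. By the first two groups it vanishes at the $d$ points $\lambda_i$ with $c(i)=s$, so it is zero. Coprimality and $\deg P_{rs}<q$ now give $P_{rs}=Q_{rs}=0$. Only finitely many monic diagonal polynomials have a given determinant, which proves the claim.

An isolated zero of a square holomorphic system has positive local degree, so it persists under small perturbations. The eigenvectors can be chosen continuously near $(A^0,B^0)$. Hence \eqref{eq:PQ} is solvable for all nearby pairs.
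\end{proof}

For such itineraries, the generic number of shifts is exactly $nd$ when $d$ is even. For instance, it is $2n$ for quadratic polynomials with one eigenvalue bouncing between two points. When $d$ is odd and $n\ge4d+2$, Theorem~\ref{th:lower} shows that it exceeds $nd$.

\section{Some specific cases and applications}\label{sec:appl}
\subsection{Multiple eigenvalues and nonmonic polynomials}
The eigenvalue that we start from need not be simple, provided that one copy of it may leave. To deal with a nonmonic $A$ of degree at most $d$, we choose $c\in\F$ with $\det A(c)\ne0$ and use the monic polynomial
\begin{equation}\label{eq:mob}
\wh A(w)=A(c)^{-1}w^dA(c+1/w),\qquad w=1/(z-c).
\end{equation}

\begin{thm}
Let $A,B$ be $n\times n$ polynomials of degree $d$ with nonzero determinants and the same finite and infinite elementary divisors. Let $\lambda\in\F$ be any eigenvalue. Put $m=4nd-1$ and $\mu_0=\mu_m=\lambda$, and let $\mu_1,\ldots,\mu_{m-1}\in\F$ be any points that are not eigenvalues. Then $m$ shifts along this itinerary transform $A$ into $K_1BK_2$, for some constant nonsingular $K_1,K_2$. If $A$ and $B$ are monic, one can take $K_1=K_2=I$.
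\end{thm}
\begin{proof}
First let $A,B$ be monic. Write $A=E\Sigma F$, where $E,F$ are unimodular and $\Sigma$ is the Smith form, ordered so that $\Sigma_{11}(\lambda)=0$. Let $AR$ be a right shift of $\lambda$ to $\mu_1$ with eigenvector $u=F(\lambda)^{-1}e_1$. Put $\Delta=\diag(z-\lambda,1,\ldots,1)$. Since $\Delta(\lambda)F(\lambda)u=0$, the matrix $\Delta FR$ is polynomial. Its determinant is a nonzero constant times $z-\mu_1$.

Take for $D$ the Smith form of $\Sigma\Delta^{-1}$. Then $AR=E(\Sigma\Delta^{-1})(\Delta FR)$ belongs to $\cI(z-\mu_1)$. In the same way, a right shift takes $B$ into $\cI(z-\mu_{m-1})$. Join the two polynomials by Theorem~\ref{th:main}, and undo the shift of $B$. This last step is again a shift, because
\[
\Bigl(I+\frac{uv^T}{z-\lambda}\Bigr)^{-1}=I-\frac{uv^T}{z-\mu},\qquad\mu=\lambda-v^Tu.
\]

In general, choose $c$ outside the spectrum and the itinerary. The monic polynomials $\wh A,\wh B$ have the same elementary divisors, so the first part applies with the points $1/(\mu_j-c)$. In the variable $z$, the $j$th factor has the form $K+\rho\,uv^T/(z-\mu_{j-1})$, where $\rho$ is a scalar and $K$, its value at $w=0$, is nonsingular. The step is thus a shift of $\mu_{j-1}$ followed by a constant factor. Constant equivalence carries shifts to shifts, so these factors can be collected at the end.
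\end{proof}

The result applies to matrix Laurent polynomials after multiplication by a power of $z$. The restriction on the itinerary cannot be dropped. Consider
\[
A^{(t)}(z)=\begin{bmatrix}z^2&1+tz\\0&z^2\end{bmatrix}.
\]
On either side, a shift of $0$ to $0$ has a factor of the form $I+\tau e_1e_2^T/z$ and produces $A^{(t+\tau)}$. Such shifts never reach the transpose of $A^{(0)}$, although it has the same Smith form.

\subsection{Eigenvalues at infinity and elementary operations}
The elementary row and column operations are interchanges, multiplications by nonzero constants, and additions of a polynomial multiple of one row or column to another. They connect any two matrices with the same Smith form. We can now say how large the degrees have to become on the way.

\begin{thm}\label{th:elem}
Let $A,B$ be polynomial matrices over $\mathbb R$ or $\mathbb C$, possibly rectangular, of degree at most $d$ and with the same Smith form. Let $n\ge1$ be their rank and $\delta$ the sum of the degrees of their invariant factors.
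\begin{enumerate}
\item If $\delta<nd$, elementary operations transform $A$ into $B$ through matrices of degree at most $d$.
\item In all cases they do so through matrices of degree at most $d+1$.
\item If $A$ is $n\times n$ and $\delta=nd$, degree $d$ suffices if and only if $B=K_1AK_2$ with $K_1,K_2$ constant and nonsingular.
\end{enumerate}
\end{thm}
\begin{proof}
We first recall column reduction. Suppose that the leading coefficient vectors of the nonzero columns are dependent. Take a column of largest degree in a dependence relation, and add to it the appropriate monomial multiples of the others, one at a time. Its degree never rises, and it finally drops. Repeating this makes the leading vectors independent. By reducing the columns and then the rows, we bring $A$ and $B$ to nonsingular $n\times n$ blocks bordered by zeros. We may thus assume that they are $n\times n$.

Next, let $X$ and $XU$ be nonsingular of degree at most $d$, with $U$ unimodular. We claim that column operations connect them within degree $d$. We may assume that both are column reduced. After permutations they have the same column degrees $d_1\le\cdots\le d_n$, and $\deg U_{ij}\le d_j-d_i$, by the predictable degree property \cite[Section 6.3]{kailath}. So $U$ is block triangular with constant diagonal blocks. It is therefore a product of elementary matrices obeying the same degree bounds. Each of them keeps the degree of column $j$ at most $d_j$, which proves the claim. The same holds for rows.

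Let $\ell=nd-\delta\ge1$, and form $\wh A,\wh B$ by \eqref{eq:mob}. Both have determinant $w^\ell p(w)$ with $p(0)\ne0$, and they are equivalent over $\F[1/w]\subset\cO_p$. Hence they lie in the same set $\cI(w^\ell)$. Theorem~\ref{th:main} joins them by a chain $\wh A_j$ with constant itinerary $w^\ell$.

The quotient in each move has determinant $1$, is finite at infinity, and has no pole other than $w=0$. It is thus a unimodular polynomial matrix in $z$. Consequently the polynomials
\[
(z-c)^d\wh A_j\bigl(1/(z-c)\bigr)
\]
have degree at most $d$, and consecutive ones differ by a unimodular factor on one side. They lead from $A(c)^{-1}A$ to $B(c)^{-1}B$. Together with the claim, this proves the first statement.

The second statement follows because $\delta\le nd<n(d+1)$. In the third, every matrix $X$ of degree at most $d$ that is equivalent to $A$ has a nonsingular coefficient of $z^d$. Then $\deg(XU)=\deg(UX)=d+\deg U$, so only constant operations are available.
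\end{proof}

As an example with $n=d=2$ and $\delta=3$, alternate column and row operations give
\[
\begin{split}
\begin{bmatrix}z^2-1&0\\0&z\end{bmatrix}
&\to\begin{bmatrix}z^2-1&0\\z^2&z\end{bmatrix}
\to\begin{bmatrix}z^2+z-1&z^2\\1&z\end{bmatrix}\\
&\to\begin{bmatrix}z-1&(z^2+z)/2\\1-z&(z^2+z)/2\end{bmatrix}
\to\begin{bmatrix}z-1&0\\0&z^2+z\end{bmatrix}.
\end{split}
\]
On the other hand, the equivalent matrices
\[
\diag\bigl((z-1)(z-2),(z-3)(z-4)\bigr),\quad
\diag\bigl((z-1)(z-3),(z-2)(z-4)\bigr)
\]
do not differ by constant factors, since the eigenvalues $1$ and $2$ share an eigenvector only in the first. Connecting them requires degree $3$, so the bound $d+1$ is sharp.

\section{Conclusions and open problems}
Left and right shifts of one eigenvalue, along an itinerary that avoids the others, generate the whole isospectral family of a monic matrix polynomial in $O(nd)$ steps. The proof shows that the shifts exist. It does not give a numerically stable way of choosing them.

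We have not determined the generic number of shifts exactly for odd $d$. Nor have we found the number needed for the worst pair, which in the setting of Section~\ref{sec:count} lies between $nd$ and $4nd-3$. It would also be interesting to know whether Theorem~\ref{th:elem} holds over $\mathbb Q$ or over finite fields, and which polynomials are reached by repeating the palindromic double shift of \cite{bm} on a single pair of eigenvalues.

\end{document}
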